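\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{algorithm,algorithmic}

\renewcommand{\algorithmicrequire}{\textbf{Initialization:}}
\renewcommand{\algorithmicensure}{\textbf{In round $t\geq 1$:}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\centroid}{centroid}
\DeclareMathOperator{\In}{In}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}

\title{The Cost of Affine-Invariant Hull Pruning\\ for Asymptotic Consensus in Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charron-Bost, F\"ugger, and Nowak gave two algorithms that solve asymptotic consensus in~$\IR^d$, in rooted dynamic networks, in time linear in the number~$n$ of agents.
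Amortized ExtremePoint relays $2d$ points per message but needs common coordinate axes.
Amortized Centroid commutes with every affine change of coordinates, but relays a convex hull with up to~$n$ vertices.

We show that pruning this hull cannot combine the two advantages.
We consider the variants of Amortized Centroid whose messages consist of at most~$k$ points of the received hull.
The points are chosen from the hull alone, by any affine-invariant rule that leaves hulls with at most $d+2$ vertices intact, and ties are resolved in the worst case.
For all fixed $d\geq2$ and $k\geq d+2$, the best convergence time in this class is $2^{\Theta(n)}$.
In fixed dimension, polynomial time requires $k=\Omega\big((n/\log^2 n)^{(d-1)/(d+1)}\big)$.
In dimension at least $\log_2 n$ it requires $k=\Omega(n/\log^5 n)$, so relaying all positions is optimal in this class up to a polylogarithmic factor.
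In the plane, $O(\sqrt n)$ points suffice for linear time.

For fixed $d$ and $k$, a lower bound of $2^{\Omega(n/\log n)}$ remains when the rule may also depend on the agent's own identifier and on the round number.
\end{abstract}

\section{Introduction}

In asymptotic consensus, $n$ agents have to drive their positions in~$\IR^d$ to a common limit inside the convex hull of their initial positions.
When an adversary picks the communication graph of each round from a given set, this is possible exactly if all graphs in the set have a rooted spanning tree~\cite{CBFN15}.
Plain averaging can take exponentially many rounds in such networks~\cite{CBFN15,OT}.
The remedy proposed in~\cite{CBFN16} is \emph{amortization}: agents relay positions for $n-1$ rounds and only then move.

Charron-Bost, F\"ugger, and Nowak~\cite{CBFN} obtained two amortized algorithms for arbitrary dimension.
Both converge in $O(dn\log\frac1\varepsilon)$ rounds.
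In Amortized ExtremePoint, an agent keeps two extreme points along each axis of a shared coordinate system.
In Amortized Centroid, it keeps the whole convex hull of what it has heard and moves to the centroid.
The second algorithm needs no shared axes, angles, or units, which is why it was proposed as a model for natural systems.
Its authors point out that it may have to store and relay $n$ positions, and they suggest discarding the non-extreme ones.
This saves nothing for points in convex position.

The natural next step is to discard some extreme points as well.
A polytope can be approximated in all directions at once by a number of its vertices that depends only on~$d$ and on the accuracy~\cite{AHV}, and this notion of approximation is affine-invariant.
One may therefore hope for an algorithm with the invariance of Centroid and the message size of ExtremePoint.

We prove that no pruning rule achieves this.
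Suppose that each agent replaces the hull it has received by at most~$k$ of its points.
The rule is arbitrary, except that it sees only the hull, commutes with affine maps, and does not prune hulls with at most $d+2$ vertices.
Messages carry nothing else, and ties are resolved in the worst case.
For $d\geq 2$ and $n$ large enough, the convergence time is then at least
\[
\exp\Omega\left(\frac{n}{d^3\,k^{(d+1)/(d-1)}\log k}\right)
\]
(Theorem~\ref{thm:main}).
The same bound holds if the centroid is replaced by any other affine-invariant point of the hull.
Table~\ref{tab} compares it with upper bounds for the same algorithmic scheme.
The second line of the table shows that the type of invariance matters: agents that share a Euclidean structure can prune to a constant number of points and still converge at a polynomial rate.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
pruning rule & points per message & performance & \\
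\hline
uses common axes & $2d$ & time $O(n)$ & \cite{CBFN}\\
uses Euclidean distances & $d+2$ & rate $1-\Omega(n^{-3})$ & Proposition~\ref{prop:euclid}\\
affine-invariant & $n$ & time $O(n)$ & \cite{CBFN}\\
affine-invariant, $d=2$ & $O(\sqrt n)$ & time $O(n)$ & Theorem~\ref{thm:upper}\\
affine-invariant & $o\big((n/\log^2n)^{\frac{d-1}{d+1}}\big)$ & time $n^{\omega(1)}$ & Theorem~\ref{thm:main}\\
affine-invariant & fixed $k\geq d+2$ & best time $2^{\Theta(n)}$ & Corollary~\ref{cor}\\
\hline
\end{tabular}
\caption{Pruned algorithms in rooted networks, for fixed $d\geq2$ and $\varepsilon=1/2$.}\label{tab}
\end{table}

Later work improved the position update of~\cite{CBFN}.
F\"ugger and Nowak~\cite{FN} obtained a contraction rate independent of the dimension, and Aab, Melnyk, and Schmid~\cite{AMS} lowered it to at most $\sqrt{2/3}$.
Both use Euclidean distances, and both handle rooted networks by amortization.
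As for lower bounds, F\"ugger, Nowak, and Schwarz~\cite{FNS} showed that every algorithm needs $\Omega(n\log\frac1\varepsilon)$ rounds in rooted networks.
The bounds in~\cite{AMS} are constant contraction rates for memoryless algorithms that commute with similarities.
We know of no earlier lower bound for this problem that depends on the number of relayed positions.

Our proof uses several known ideas.
As in~\cite{AMS}, we force an agent's move by showing it a simplex, and we arrange the moves so that the configuration reproduces itself.
Positions that accumulate geometrically at two extremes are familiar from exponential lower bounds for linear averaging~\cite{CBFN15,OT}.
A common reference frame is also the assumption under which approximate hulls are merged in~\cite{ACHPWY}.
The new ingredient is a chain of affine copies of one polytope, along which any admissible rule keeps losing information in the same direction.
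Most of the work goes into making the algorithm itself rebuild this chain exactly, forever, with a number of agents proportional to its length.

Section~\ref{sec:model} defines the model and the class of algorithms.
Section~\ref{sec:upper} gives the upper bounds.
The lower bound is proved in Section~\ref{sec:lower} and extended to identifiers and clocks in Section~\ref{sec:ids}.
Section~\ref{sec:conclusion} lists open questions.

\section{The Model}\label{sec:model}

We use the model of~\cite{CBFN}.
Agents $1,\dots,n$ communicate in synchronous rounds.
In round~$t$, agent~$p$ receives the messages of the set $\In_p(t)$ of its in-neighbors in a directed graph~$G_t$.
Each $G_t$ has all self-loops and is \emph{rooted}, that is, some agent has a directed path to every other agent.
Otherwise the graphs are arbitrary.
Rounds are grouped into \emph{macro-rounds} of $n-1$ rounds.

\subsection{Convergence Rate and Convergence Time}

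Let $x_p(t)\in\IR^d$ be the position of~$p$ after round~$t$.
An algorithm solves asymptotic consensus if, in each execution, all $x_p(t)$ tend to one point~$x^*$ of the convex hull of the initial positions.
Its \emph{convergence rate}~$\varrho$ is the supremum of $\max_p\limsup_{t}\|x_p(t)-x^*\|^{1/t}$ over all executions.
This does not depend on the norm.
We set $\varrho=1$ for an algorithm that does not solve the problem.

Let $\delta_i(t)$ be the difference between the largest and the smallest $i$th component of the positions after round~$t$.
The \emph{convergence time} $T(\varepsilon)$ is the least~$\tau$ such that $\delta_i(t)\leq\varepsilon\,\delta_i(0)$ for all executions, all~$i$, and all $t\geq\tau$.
Throughout, $0<\varepsilon\leq1/2$, $d\geq2$, and $k\geq d+2$.

\subsection{Pruned Algorithms}

Algorithm~\ref{algo} is Amortized Centroid with two parameters, a \emph{pruning rule}~$\sigma$ and a \emph{position rule}~$f$.
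Both take a convex polytope $K\subseteq\IR^d$ as input, and both may depend on~$n$.

\begin{algorithm}[ht]
\small
\begin{algorithmic}[1]
\REQUIRE{}
\STATE $x_p\gets$ initial position of $p$; $C_p\gets\{x_p\}$
\ENSURE{}
\STATE send $C_p$ and receive $C_q$ from all $q\in\In_p(t)$
\STATE $K_p\gets\hull\big(\bigcup_{q\in\In_p(t)}C_q\big)$
\IF{$t\equiv0\bmod (n-1)$}
\STATE $x_p\gets f(K_p)$; $C_p\gets\{x_p\}$
\ELSE
\STATE $C_p\gets$ a member of $\sigma(K_p)$
\ENDIF
\end{algorithmic}
\caption{Pruned algorithm for agent $p$}\label{algo}
\end{algorithm}

We call it a \emph{pruned algorithm of capacity~$k$} if A1 and A2 below hold, and \emph{affine-invariant} if A3 holds as well.
\begin{description}
\item[A1] $\sigma(K)$ is a nonempty family of nonempty subsets of~$K$, each with at most $k$ points. If $K$ has at most $d+2$ vertices, then the vertex set of~$K$ is the only member of $\sigma(K)$.
\item[A2] $f(K)\in K$. If $K$ is a simplex, then $f(K)$ is its barycenter.
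\item[A3] $\sigma(g(K))=\{g(S):S\in\sigma(K)\}$ for every invertible affine map~$g$ of~$\IR^d$.
\end{description}

The retained points need not be vertices of~$K$.
The second part of A1 holds for any rule that keeps the vertex set whenever it fits into a message.
Condition A2 holds for every choice of a point of~$K$ that commutes with invertible affine maps, since these maps realize all permutations of the vertices of a simplex.
Examples are the centroid, the mean of the vertices, and the center of the John ellipsoid.

We let $\sigma(K)$ have several members so that natural rules, such as ``keep $k$ vertices that span the largest volume'', satisfy A3 on symmetric polytopes too.
Every sequence of choices in line~7 counts as an execution.

\section{Upper Bounds}\label{sec:upper}

In this section $f$ is the centroid, taken in the affine hull of~$K$.
We use two results of~\cite{CBFN}.
First, in each macro-round any two agents $p,q$ have a \emph{common ancestor}: an agent with a path to~$p$ and a path to~$q$, each of which uses one edge in every round \cite[Proposition~2]{CBFN}.
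Second, for every polytope~$K$ and affine function~$\phi$,
\begin{equation}\label{eq:safe}
(d+1)\,\phi(\centroid K)\geq\max_K\phi+d\,\min_K\phi
\end{equation}
\cite[Theorem~8]{CBFN}.
The convex hull of all positions never grows, so asymptotic consensus is solved whenever its diameter tends to zero.

\subsection{Pruning with Bounded Loss}

The \emph{$\phi$-width} of a compact set is the difference between the maximum and the minimum of~$\phi$ on it.

\begin{lem}\label{lem:loss}
Let $0\leq\zeta<1$, and suppose that pruning always retains at least a fraction $1-\zeta$ of the $\phi$-width.
Then each macro-round multiplies the $\phi$-width of the set of positions by at most $1-(1-\zeta)^n/(d+1)$.
\end{lem}
\begin{proof}
We may assume that $\phi$ has minimum~$0$ and maximum~$1$ on the positions at the start of the macro-round.
If $K$ is pruned to~$C$, then
$\max_C\phi\geq\min_K\phi+(1-\zeta)(\max_K\phi-\min_K\phi)\geq(1-\zeta)\max_K\phi$.
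Let $y$ be the value of~$\phi$ at a common ancestor of $p$ and~$q$.
Following its path to~$p$ and applying~\eqref{eq:safe}, we see that the new position of~$p$ has $\phi\geq(1-\zeta)^ny/(d+1)$.
Likewise, the new position of~$q$ has $1-\phi\geq(1-\zeta)^n(1-y)/(d+1)$.
Adding the two inequalities proves the lemma.
\end{proof}

With common axes, agents can keep the $2d$ points selected by ExtremePoint.
Then $\zeta=0$ for each component, and $T(\varepsilon)=O(dn\log\frac1\varepsilon)$.
Without common axes we obtain the following.

\begin{thm}\label{thm:upper}
For fixed~$d$ and all $k\geq d+2$, there is an affine-invariant pruned algorithm of capacity~$k$ with
\[
T(\varepsilon)\leq n\cdot 2^{O(1+n/k^{2/(d-1)})}\ln\tfrac1\varepsilon .
\]
In particular, capacity $O(\sqrt n)$ gives $T(\varepsilon)=O(n\log\frac1\varepsilon)$ in the plane.
\end{thm}
\begin{proof}
A $\zeta$-kernel of a finite set is a subset that retains a fraction $1-\zeta$ of the $\phi$-width for every~$\phi$.
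Every finite subset of~$\IR^d$ has a $\zeta$-kernel of size $O(\zeta^{-(d-1)/2})$~\cite{Chan,YAPV}.
It also has a $(1-1/d)$-kernel of size at most $d+1$.
Indeed, take a simplex of maximal volume spanned by the set within its affine hull.
All barycentric coordinates of all points are then at most~$1$, so the set lies in a reflected copy of the simplex scaled by at most~$d$.

Hence there is a $\zeta\leq 1-1/d$ with $\zeta=O(k^{-2/(d-1)})$ for which $\zeta$-kernels of size at most~$k$ always exist.
If $K$ has more than $d+2$ vertices, let $\sigma(K)$ consist of all such kernels of its vertex set.
This rule satisfies A3.
Now apply Lemma~\ref{lem:loss} to each component and use $(1-\zeta)^{-n}\leq e^{d\zeta n}$.
\end{proof}

\subsection{Pruning with Euclidean Distances}

The next rule commutes with similarities.
It shows that A3 cannot be weakened to similarities in our lower bound.

\begin{prop}\label{prop:euclid}
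If the pruning rule always retains two points at maximal Euclidean distance in~$K$, then $\varrho\leq1-\Omega(1/(dn^3))$.
\end{prop}
\begin{proof}
Let $\Delta$ be the diameter of the positions before a macro-round, and let $\Delta'=\|x_p-x_q\|$ be their diameter after it.
Let $\ell$ be the larger of the diameters of the final hulls $K_p$ and~$K_q$, say that of~$K_p$.
Along the paths from a common ancestor, consecutive hulls intersect and their diameters do not decrease.
Hence $\Delta'\leq2n\ell$.

Choose $v\in K_p$ with $\|v-x_p\|\geq\ell/2$.
Since~\eqref{eq:safe} holds for all~$\phi$, the point $v'=x_p-(v-x_p)/d$ lies in~$K_p$.
Therefore
\[
\Delta'^2=\frac{\|v-x_q\|^2+d\,\|v'-x_q\|^2}{d+1}-\frac{\|v-x_p\|^2}{d}\leq\Delta^2-\frac{\Delta'^2}{16dn^2}.
\]
So the diameter shrinks by a factor $1-\Omega(1/(dn^2))$ every $n-1$ rounds.
\end{proof}

\section{The Lower Bound for Affine-Invariant Pruning}\label{sec:lower}

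\begin{thm}\label{thm:main}
There is an absolute constant~$C$ with the following property.
Let $d\geq2$, $k\geq d+2$,
\[
\Gamma=d^3\,k^{(d+1)/(d-1)}\log k,
\]
and $n\geq C\,\Gamma\log k$.
Then every affine-invariant pruned algorithm of capacity~$k$ satisfies
\[
\varrho\geq1-2^{-n/(C\Gamma)}\qquad\text{and}\qquad T(\varepsilon)\geq2^{n/(C\Gamma)}\ln\tfrac1\varepsilon .
\]
This holds even if all communication graphs have the same root.
\end{thm}

\begin{cor}\label{cor}
Among affine-invariant pruned algorithms of capacity $k\geq d+2$ in dimension $d\geq2$:
\begin{enumerate}[(i)]
\item for fixed $d$ and $k$, the best value of $T(1/2)$ is $2^{\Theta(n)}$;
\item for fixed $d$, $T(1/2)=n^{O(1)}$ requires $k=\Omega\big((n/\log^2n)^{(d-1)/(d+1)}\big)$;
\item for $d\geq\log_2n$, $T(1/2)=n^{O(1)}$ requires $k=\Omega(n/\log^5n)$.
\end{enumerate}
\end{cor}
\begin{proof}
Part~(i) combines Theorems~\ref{thm:upper} and~\ref{thm:main}.
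For the rest we may assume $k\leq n$.
By Theorem~\ref{thm:main}, polynomial time implies $n=O(\Gamma\log n)$, which gives~(ii).
Conditions A1--A3 pass to coordinate subspaces, so in~(iii) we may take $d=\lceil\log_2n\rceil$.
Then $k^{2/(d-1)}=O(1)$ and $\Gamma=O(k\log^4n)$.
\end{proof}

The proof of Theorem~\ref{thm:main} goes as follows.
We fix a polytope~$P$ from which every pruning cuts off a cap.
By affine invariance, we can place a copy of~$P$ so that the lost cap is at the bottom.
What survives fits into a second copy that is much wider and lies slightly higher, and so on.
We call this chain the \emph{filter}.
The root of all communication graphs sits at height~$0$ and feeds the first copy.
An agent near height~$1$ can listen to the end of the filter.
It is then connected to the root, yet all it receives from there are points at almost its own height.
A mirror image does the same near height~$-1$.

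This slows down one macro-round, after which the agents that formed the copies of~$P$ have moved.
An arbitrary pruning rule may behave quite differently on a perturbed copy, so we have to rebuild the filter exactly.
For this we use the only moves we can predict, namely those to the barycenter of a simplex.
A very wide \emph{scaffold} reproduces itself by such moves, and each vertex of the filter is restored from the scaffold by a team of four agents.
Each of these simplices contains the root or a stage of the filter, so the agents that use them can be connected to the root without being disturbed.

\subsection{A Polytope with Many Caps}

Let $s=\lceil(2k)^{1/(d-1)}\rceil\geq2$ and $N=(d-1)s^2$, so that $4\leq N\leq16\,d\,k^{2/(d-1)}$.
Choose a set $U\subseteq\{0,\dots,s\}^{d-1}$ of $2k$ points that contains $0$, the unit vectors, and $(2,0,\dots,0)$.
Its lift to the paraboloid spans a $d$-dimensional polytope
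\[
P=\hull\{(v,\|v\|^2):v\in U\}.
\]
For $u\in U$, the affine function $h_u(\xi,y)=y-2\langle u,\xi\rangle+\|u\|^2$ takes the integer value $\|u-v\|^2$ at the lift of~$v$.
Its range on~$P$ is thus $[0,N_u]$ with $1\leq N_u\leq N$.
We call $\{x\in P:h_u(x)<1/2\}$ \emph{cap~$u$}.

\begin{lem}\label{lem:caps}
A set of at most $k$ points misses at least half of the $2k$ caps.
\end{lem}
\begin{proof}
For $u\neq u'$ we have $h_u+h_{u'}\geq1$ at all vertices of~$P$, and hence on~$P$.
So the caps are disjoint.
\end{proof}

To prepare for Section~\ref{sec:ids}, we carry out the construction for a nonempty set $I\subseteq U$ of caps and an integer $\nu\geq1$.
Theorem~\ref{thm:main} needs only $|I|=\nu=1$.

\subsection{Parameters and Wide Simplices}

Let $r$ be the least positive integer with $2^r\geq4320\,r\,d\,N^2$.
Then $r\geq20$ and $r=O(\log k)$.
Put
\[
M=16N,\qquad J=40\,r\,d\,N,\qquad\omega=\frac1{2rd},
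\]
so that $2^r\geq108NJ$.
Let $B\geq r$ be an integer.
The function $\eta(2-\eta)^B$ vanishes at $\eta=0$ and is at least $2(1-B2^{-B})\geq1$ at $\eta=2^{1-B}$.
We can therefore fix $\eta$ and~$R$ with
\[
0<\eta\leq2^{1-B}\leq\frac1{100d},\qquad R=2-\eta,\qquad R^{-B}=\eta .
\]
Finally, put
\[
\mu=d+1-\eta,\qquad\lambda=R^{-1/(2J)},\qquad\chi=\frac{1-\eta}{R}\,2^{-r}.
\]
Since $2^x\leq1+x$ on $[0,1]$ and $(M+3)/(2J)\leq\omega/2$, we have
\begin{equation}\label{eq:lambda}
\lambda^{-(M+3)}\leq1+\omega/2\leq1.01 .
\end{equation}

We write points as $(\xi,y)\in\IR^{d-1}\times\IR$.
We call $\xi$ the \emph{horizontal part}, $y$ the \emph{height}, and $1-y$ the \emph{depth}.
The \emph{axis} is the line $\xi=0$, and the \emph{mirror image} of $(\xi,y)$ is $(\xi,-y)$.
Our configuration will reproduce itself up to the linear map
\[
A(\xi,y)=\frac{1}{d+1}\,(\xi,\mu y),
\]
which multiplies heights by $1-\eta/(d+1)$.

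Fix affinely independent $w_1,\dots,w_d\in\IR^{d-1}$ with sum zero.
The \emph{ring} of width~$W$ at height~$y$ consists of the points $(Ww_i,y)$.
A \emph{cone} is the simplex spanned by a ring and an apex at a different height.
Suppose that the ring has depth~$b$ and the apex has horizontal part~$\xi$ and depth~$z$.
Summing the vertices shows that the barycenter is $A(x)$, where
\begin{equation}\label{eq:cone}
x\text{ has horizontal part }\xi\text{ and depth }\frac{z+db-\eta}{\mu}.
\end{equation}

\begin{lem}\label{lem:wide}
Let $S\subseteq\IR^d$ be compact.
Each of the following holds for all sufficiently large~$W$.
\begin{enumerate}[(i)]
\item Let $D$ be a polytope that has $(0,y)$ in its interior for each height~$y$ of~$S$. Then $D$ contains~$S$ after its horizontal parts are multiplied by~$W$.
\item Let $Z$ be compact, and let each height of~$S$ lie strictly between $y_0$ and each height of~$Z$. Then $S$ lies in every cone with apex in~$Z$ over the ring of width~$W$ at height~$y_0$.
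\end{enumerate}
\end{lem}
\begin{proof}
For~(i), dividing horizontal parts by~$W$ brings $S$ within distance $O(1/W)$ of a compact subset of the interior of~$D$.
In~(ii), the section of the cone at a height of~$S$ is $(1-t)\xi+tW\hull\{w_1,\dots,w_d\}$, where $\xi$ is bounded and $t$ is bounded away from zero.
The claim follows because $\hull\{w_1,\dots,w_d\}$ is a neighborhood of~$0$.
\end{proof}

By~\eqref{eq:cone}, an apex that alternates between the rings at depths $Ra$ and~$a$ has an orbit of period two, up to~$A$.
Its two depths $\pi(a)$ and $\pi'(a)$ solve
\begin{equation}\label{eq:pair}
\pi'(a)=\frac{\pi(a)+dRa-\eta}{\mu},\qquad\pi(a)=\frac{\pi'(a)+da-\eta}{\mu}.
\end{equation}

\begin{lem}\label{lem:pair}
We have $\pi(a)=\gamma a-\beta$ and $\pi'(a)=\gamma'a-\beta$, where
\[
1+\tfrac1{3d}\leq\gamma\leq1.26,\qquad\gamma'\geq1.73,\qquad0<\beta\leq0.51\,\eta .
\]
Moreover, $\pi(\eta)\leq\eta$.
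\end{lem}
\begin{proof}
Solving~\eqref{eq:pair} gives
\[
\beta=\frac{\eta}{\mu-1},\qquad
\gamma=\frac{d(\mu+R)}{\mu^2-1}=\frac{d}{d-\eta}\Big(1+\frac{1-\eta}{\mu+1}\Big),\qquad
\gamma'=\mu\gamma-d\geq(1-\eta)\Big(1+\frac{\mu}{\mu+1}\Big).
\]
The numerical bounds follow from $d\geq2$ and $\eta\leq0.01$.
The inequality $\pi(\eta)\leq\eta$ is equivalent to $d(\mu+R)\leq\mu(\mu+1)$, and the right side exceeds the left by $(1-\eta)(2-\eta)$.
\end{proof}

We define the \emph{label} of a point of depth~$z$ as $\pi^{-1}(z)$.
Thus a point with label~$a$ can be maintained by the rings at depths $a$ and~$Ra$, whatever its horizontal part.

\subsection{The Scaffold}

For a set $F\subseteq(1+\chi\IZ)\cap[1/4,1]$, let
\[
F^*=\{R^{-b}\alpha:\alpha\in F,\ b=0,1,2,\dots\}\cap[\eta,1].
\]
The next lemma provides the heights of a self-reproducing system of rings that serves all labels in~$F^*$.

\begin{lem}\label{lem:scaffold}
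There is a set $Y=-Y\subseteq[-1+\eta,1-\eta]$ of $O((|F|+r)B)$ heights such that:
\begin{enumerate}[(i)]
\item $Y$ contains $1-\eta$, and it contains $1-a$ and $1-Ra$ for all $a\in F^*$;
\item for each $y\in Y$ with $y\geq0$ there are $y^-,y^+\in Y$ with
\[
y^-+y^+=Ry,\qquad y^-\leq y-\frac{1-y}{2r},\qquad y\leq y^+ .
\]
\end{enumerate}
\end{lem}
\begin{proof}
Put $E_i=(R/2)^i(1-\eta)$ for $0\leq i\leq r$.
Then $E_0=R-1$ and $1-E_i\leq r\eta\leq1/4$.
For $\alpha\in F$, the choice of~$\chi$ gives $1-R\alpha=\pm E_0\varphi_0$ with $\varphi_0\in[0,1]\cap2^{-r}\IZ$.
Define $\varphi_{i+1}=|2\varphi_i-1|$, so that $\varphi_i=\varphi_i(\alpha)\in[0,1]\cap2^{i-r}\IZ$ for $i\leq r$.
Let $Y$ consist of the following nonnegative numbers and their negatives:
\begin{align*}
Y_1&=\{(R/2)^i(1-R^{-b}):0\leq i\leq r,\ 0\leq b\leq B\},\\
Y_2&=\{E_i\varphi_i(\alpha):0\leq i\leq r,\ \alpha\in F\},\\
Y_3&=\{1-a:a\in F^*\}.
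\end{align*}
The size bound holds because $r\leq B$ and $|F^*|\leq(B+1)|F|$.
The set $Y_1$ contains $0$ and all~$E_i$.

We claim that each $y\geq0$ in~$Y$ has some $y^+\in\{E_0,\dots,E_r\}$ with $y\leq y^+$ and $y^-:=Ry-y^+\in Y$.
\begin{itemize}
\item For $y=(R/2)^i(1-R^{-b})$, take $y^+=E_i$. Then $y^-=(R/2)^i(1-R^{1-b})$, which lies in~$Y_1$ if $b\geq1$ and equals $-E_i$ if $b=0$.
\item For $y=E_i\varphi_i\notin Y_1$ we have $0<\varphi_i<1$. Hence $i<r$ and $\varphi_i\leq1-2^{-r}\leq R/2$. Take $y^+=E_{i+1}$. Then $y^-=\pm E_{i+1}\varphi_{i+1}$.
\item For $y=1-a$ with $a=R^{-b}\alpha$, take $y^+=E_0$. Then $y^-=1-Ra$, which lies in~$Y_3$ if $b\geq1$ and equals $\pm E_0\varphi_0$ if $b=0$.
\end{itemize}
This proves the claim and also~(i).
Finally, $y-y^-=(y^+-y)+\eta y$.
If $y\leq1/2$, this is at least $1/4\geq1/(2r)$.
If $y\geq1/2$, then $1-y\leq(y^+-y)+r\eta\leq2r(y-y^-)$.
\end{proof}

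\subsection{The Filter}

\begin{lem}\label{lem:filter}
There are an integer $L\leq BJ$, a set $F\subseteq(1+\chi\IZ)\cap[1/4,1]$ with $|F|\leq J(2k|I|+2)$, and for each \emph{level} $j=0,\dots,L$ the following objects: a $d$-simplex~$Q_j$ with a distinguished vertex, its \emph{tip}, and polytopes $P_{j,u}=g_{j,u}(P)$ for $u\in I$, where the $g_{j,u}$ are invertible affine maps.
They satisfy:
\begin{enumerate}[(i)]
\item All vertices of $Q_j$ and $P_{j,u}$ have labels in~$F^*$. The labels of all points of the polytopes of one level lie in $[\eta,1)$ and differ by a factor of at most $1.01$.
\item $0\in Q_0$, and $Q_j\subseteq P_{j,u}$.
\item For $j<L$, the simplex $Q_{j+1}$ contains the tip of~$Q_j$, and it contains $g_{j,u}(x)$ for all $u\in I$ and all $x\in P$ outside cap~$u$.
\item For every $z\in[\eta,1)$, the origin or some $Q_j$ has all its depths in the open interval $(z,(1+\omega)z)$.
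\end{enumerate}
\end{lem}
\begin{proof}
Let $a^*=(1+\beta)/\gamma>3/4$ be the label of the origin.
By~\eqref{eq:lambda} and Lemma~\ref{lem:pair},
\[
\pi(\lambda^3)\geq\Big(1+\frac1{3d}\Big)\Big(1-\frac1{80d}\Big)-\frac1{100d}>1 .
\]
So $a^*<\lambda^3$, and $c=a^*/\lambda^2$ lies in $(3/4,\lambda)$.
Put $c_j=c\lambda^{2j}$, and let $L$ be the largest~$j$ with $c_j\lambda^{M+1}\geq\eta$.
Since $\lambda^{2BJ}=\eta$, we have $0\leq L\leq BJ$.

\medskip\noindent\emph{Choice of labels.}
We would like $Q_j$ to have its base at label $c_j\lambda$ and its tip at label $c_j\lambda^{M-1}$, and we would like $g_{j,u}(x)$ to have label
\begin{equation}\label{eq:ideal}
c_j-\frac{c_j(1-\lambda^M)}{N_u}\,h_u(x).
\end{equation}
On $P$, this function has range $[c_j\lambda^M,c_j]$.
For $j<J$, round $c_j\lambda$, $c_j\lambda^{M-1}$, and the first term of~\eqref{eq:ideal} to $1+\chi\IZ$, and round the coefficient of~$h_u$ to~$\chi\IZ$.
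This gives numbers $a_j^{\rm base}$, $a_j^{\rm tip}$ and affine functions~$a_{j,u}$.
For $j\geq J$, define them as $1/R$ times those of level $j-J$.
The ideal values scale in the same way, because $c_{j}=c_{j-J}/R$.

For $j<J$, all ideal values on~$P$ are at least $c\lambda^{2J+M}>1/3$, and the rounding errors are at most $(N+1)\chi\leq1/(54J)$.
Thus the relative errors are at most
\[
\frac1{18J}\leq\frac{1-\lambda^{2J}}{6J}\leq1-\lambda^{1/3}.
\]
Consequently, on every level, each rounded value lies between $\lambda^{1/3}$ and $\lambda^{-1/3}$ times its ideal value.
Let $F$ consist of $a_j^{\rm base}$, $a_j^{\rm tip}$, and the values of the $a_{j,u}$ at the vertices of~$P$, for $j<J$.
These numbers lie in $[1/4,1]$.
They lie in $1+\chi\IZ$ because $h_u$ is integral at the vertices.
All labels of level~$j$ lie in $[c_j\lambda^{M+1/3},c_j\lambda^{-1/3}]$, so (i) follows from~\eqref{eq:lambda} and the choice of~$L$.

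The error bound also gives
\begin{equation}\label{eq:nest1}
\min_Pa_{j,u}<a_j^{\rm tip}<a_j^{\rm base}<\max_Pa_{j,u}.
\end{equation}
Next, $1-\lambda^M\geq M\lambda^M(1-\lambda)\geq8N(1-\lambda)$.
So if $x\in P$ and $h_u(x)\geq1/2$, then \eqref{eq:ideal} is at most $c_j(1-4(1-\lambda))\leq c_j\lambda^4$.
For such~$x$, both $a_{j,u}(x)$ and $a_j^{\rm tip}$ therefore lie in
\begin{equation}\label{eq:nest2}
[c_j\lambda^{M+1/3},\,c_j\lambda^{11/3}]\subseteq(a_{j+1}^{\rm tip},\,a_{j+1}^{\rm base}).
\end{equation}
The inclusion holds because $a_{j+1}^{\rm tip}\leq c_j\lambda^{M+2/3}$ and $a_{j+1}^{\rm base}\geq c_j\lambda^{10/3}$.

\medskip\noindent\emph{Choice of horizontal parts.}
Let $Q_j$ be a cone whose apex, the tip, is on the axis at label $a_j^{\rm tip}$ and whose ring is at label $a_j^{\rm base}$.
The ring of~$Q_0$ has width~$1$.
Then $0\in Q_0$, since $a_0^{\rm tip}<c\lambda^2<a_0^{\rm base}$.

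Suppose $Q_j$ is given.
By~\eqref{eq:nest1}, the function $a_{j,u}$ takes the values $a_j^{\rm tip}$ and $a_j^{\rm base}$ at two interior points of~$P$.
Let $g_{j,u}(x)$ have label $a_{j,u}(x)$, and let its horizontal part be an affine map onto $\IR^{d-1}$ that vanishes exactly on the line through these two points.
Then $g_{j,u}$ is invertible, and the interior of $g_{j,u}(P)$ contains the axis at all heights of~$Q_j$.
By Lemma~\ref{lem:wide}(i), scaling the horizontal part achieves $Q_j\subseteq P_{j,u}$.
By~\eqref{eq:nest2} and Lemma~\ref{lem:wide}(ii), we can now choose the ring of $Q_{j+1}$ so wide that (iii) holds.

\medskip\noindent\emph{Proof of (iv).}
If $(1+\omega)z>1$, take the origin.
Otherwise let $a_1=\pi^{-1}(z)$ and $a_2=\pi^{-1}((1+\omega)z)\leq a^*$.
By Lemma~\ref{lem:pair}, we have $a_1\geq\eta$ and $a_2/a_1=1+\omega z/(z+\beta)\geq1+\omega/2$.
Let $j$ be the least index with $c_j\leq a_2$.
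Then $j\geq1$, so $c_j>\lambda^2a_2$, and \eqref{eq:lambda} yields $c_j\lambda^{M+1}>a_1\geq\eta$.
Hence $j\leq L$, and all labels of~$Q_j$ lie in $(a_1,a_2)$.
\end{proof}

We call $\{0\}$, the simplices~$Q_j$, and their mirror images \emph{shields}.
We will use the following consequence of~(iv):
\begin{equation}\label{eq:shield}
\text{for }a\in[\eta,1),\text{ each of the intervals }(a,\tfrac65a)\text{ and }(\tfrac43a,Ra)\text{ contains all depths of some shield.}
\end{equation}
For the first interval take $z=a$.
For the second take $z=4a/3$ if $a<3/4$.
If $a\geq3/4$, the second interval contains $[4/3,1.49]$, and we take the mirror image of the shield for $z=3/5$.

\subsection{A Self-Reproducing Configuration}

Take $F$ from Lemma~\ref{lem:filter} and $Y$ from Lemma~\ref{lem:scaffold}.
We now list the agents and give each agent~$p$ a \emph{target hull}~$D_p$.
The adversary will make sure that $K_p=D_p$.
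The width~$W$ below is chosen last, large enough for finitely many applications of Lemma~\ref{lem:wide}.

\paragraph{The root.}
One agent, the root, is at the origin and has target hull~$\{0\}$.
All agents not used below have the same position and target hull.

\paragraph{Scaffold agents.}
For each $y\in Y$, there is an agent at each point of the ring of width~$W$ at height~$y$.
For $y\geq0$, the target hull of the agent at $(Ww_i,y)$ is the simplex with vertices
\[
(Ww_i,y^-),\qquad(Ww_i,y^+),\qquad(Ww_l,y)\quad\text{for }l\neq i .
\]
For $y<0$ we take mirror images.
The simplex contains the agent's position.
Its vertices sum to $(Ww_i,\mu y)$, so its barycenter is $A(Ww_i,y)$.

For $y\geq0$, its interior meets the axis at the heights strictly between $y-(y-y^-)/d$ and $y+(y^+-y)/d$.
If $y=0$, it thus contains the origin.
If $y>0$ and $z=1-y$, these heights include all those with depth in $(z,(1+\omega)z)$.
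So in all cases the simplex contains a shield, by Lemmas~\ref{lem:filter}(iv) and~\ref{lem:wide}(i).

\paragraph{Teams.}
Each level~$j$ has the following \emph{posts}, each with a location and a duty hull.
\begin{center}
\begin{tabular}{lll}
\hline
post & location & duty hull\\
\hline
keeper & one at each vertex of $Q_j$ & $Q_j$\\
supplier & one for each $u\in I$ at each vertex $v$ of $P_{j,u}$ & $\hull(Q_j\cup\{v\})$\\
collector & $\nu$ at the tip of $Q_j$ & $P_{j,u}$ for some $u\in I$\\
\hline
\end{tabular}
\end{center}
The index~$u$ of a collector may change from one macro-round to the next.
There is also a mirror image of every post, to which everything below applies by symmetry.

Each post is served by its own team of four agents.
Let $x$ be the location of the post and $a\in F^*$ its label.
The scaffold has rings at depths $a$ and~$Ra$.
Let $x'$ have the horizontal part of~$x$ and depth $\pi'(a)$.
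Fix a closed ball $H\subseteq\IR^{d-1}$ that contains $d+1$ times the horizontal part of every point of every~$P_{j,u}$.
Let $Z_2$ be the set of points with horizontal part in~$H$ and depth in $[0,4a/3]$.
Let $Z_3$ be the set of points with horizontal part in~$H$ and depth $(z+dRa-\eta)/\mu$ for some $z\in[0,4a/3]$.
One agent of the team is in each of the following stages.
\begin{center}
\begin{tabular}{cll}
\hline
stage & position & target hull\\
\hline
1 & $x$ & the duty hull of the post\\
2 & anywhere in $Z_2$ & the cone from its own position to the ring at depth $Ra$\\
3 & anywhere in $Z_3$ & the cone from $x$ to the ring at depth $Ra$\\
4 & $x'$ & the cone from $x'$ to the ring at depth $a$\\
\hline
\end{tabular}
\end{center}
The words keeper, supplier, and collector also refer to the agent currently in stage~1.
We call any configuration of this form \emph{regular}.
It needs
\begin{equation}\label{eq:count}
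1+d\,|Y|+8(L+1)(d+1+2k|I|+\nu)\leq C_0\,BJ\,(dk|I|+\nu)
\end{equation}
agents, for an absolute constant~$C_0$.

\begin{lem}\label{lem:regular}
For $W$ large enough, every regular configuration has the following properties.
\begin{enumerate}[(i)]
\item All heights lie in $[-1,1]$. Each $D_p$ contains the position of~$p$, and its vertices are positions of agents.
\item For scaffold agents and for agents in stages 2--4, $D_p$ is a simplex that contains a shield.
\item Let each agent move to a point of~$D_p$, which is the barycenter if $D_p$ is a simplex. Then the result is the image under~$A$ of a regular configuration in which the root and the scaffold agents have their old places.
\end{enumerate}
\end{lem}
\begin{proof}
We have already dealt with the root and the scaffold.
Consider a team with label $a\in[\eta,1)$.
By Lemma~\ref{lem:pair},
\[
0<\pi(a)\leq\tfrac43a\qquad\text{and}\qquad\pi'(a)\geq\tfrac65a .
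\]
We claim that all depths of~$Z_3$ lie in $(\pi(a),Ra)$.
Let $z\in[0,4a/3]$.
Then $z<(1-\eta)Ra=(\mu-d)Ra$, which gives the upper bound.
For the lower bound, \eqref{eq:pair} yields
\[
\frac{z+dRa-\eta}{\mu}-\pi(a)=\pi'(a)-\pi(a)+\frac{z-\pi(a)}{\mu}\geq\Big(\gamma'-\gamma-\frac\gamma\mu\Big)a\geq(0.47-0.43)\,a>0 .
\]
Taking $z=\pi(a)$ shows in particular that $\pi'(a)<Ra$, so all depths of the team lie in $[0,2]$.

The sets $Z_2$ and $Z_3$ and the shields are compact and do not depend on~$W$.
By Lemma~\ref{lem:wide}(ii), the claim implies that the cone of stage~3 contains~$Z_3$.
By the same lemma and~\eqref{eq:shield}, the cones of stages 2--4 contain shields.
The apex~$x$ of stage~3 is occupied by the teammate in stage~1, and the vertices of duty hulls are occupied by keepers and suppliers.
Each duty hull contains the location of its post.
This proves (i) and~(ii).

For~(iii), we show that every team member advances cyclically by one stage.
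For stages 2, 3, and~4 this is immediate from \eqref{eq:cone} and~\eqref{eq:pair}.
The agent in stage~1 moves to a point of some~$P_{j,u}$.
By Lemma~\ref{lem:filter}(i), this point has label in $[\eta,1.01a]$, and hence depth $z_0\in[0.49\eta,1.28a]$.
Its preimage under~$A$ has horizontal part in~$H$ and depth $((d+1)z_0-\eta)/\mu\in[0,4a/3]$.
So the preimage lies in~$Z_2$.
\end{proof}

\subsection{The Communication Pattern}

In the next proposition, agent~$p$ may use its own rules $\sigma_{p,t}$ and $f_{p,t}$ in each round~$t$.

\begin{prop}\label{prop:pattern}
Suppose that all rules satisfy A1--A3 and that the following holds.
\begin{quote}
$(*)$\quad For every macro-round and every set of $\nu$ agents, one can assign to these agents indices $u(p)\in I$ such that, in each round~$t$ of the macro-round, some agent~$p$ of the set has a member of $\sigma_{p,t}(P)$ that misses cap~$u(p)$.
\end{quote}
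If $B\geq r$ and $n\geq C_0BJ(dk|I|+\nu)$, then $\varrho\geq1-2^{-B}$ and $T(\varepsilon)\geq2^B\ln\frac1\varepsilon$, already for graphs with a fixed root.
\end{prop}
\begin{proof}
Start from a regular configuration.
We construct an execution in which the configuration after $m$ macro-rounds is the image of a regular one under~$A^m$.
We only use A1--A3, which are unaffected by a linear change of coordinates.
So it suffices to describe one macro-round that starts in a regular configuration.

On each level, and separately on its mirror image, use~$(*)$ to assign indices to the $\nu$ collectors.
Collector~$p$ of level~$j$ gets the duty hull $P_{j,u(p)}$.
In every round, each agent hears itself and the following \emph{feeders}.
\begin{itemize}
\item The root has no feeder. Unused agents and the keepers of level~$0$ hear the root.
\item A supplier of level~$j$ hears a keeper of level~$j$.
\item A collector with duty hull $P_{j,u}$ hears all suppliers of~$P_{j,u}$.
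\item The keepers of level $j+1$ hear one collector of level~$j$. It is arbitrary in the first round and is specified below for later rounds.
\item Every other agent has a shield in its target hull. It hears the root or a keeper whose target hull is this shield.
\end{itemize}
Every agent is reachable from the root along these edges.
In the first round only, each agent~$p$ also hears agents at all vertices of~$D_p$.

We show by induction that $K_p=D_p$ for all~$p$ in every round.
In the first round, messages contain only positions.
The positions of $p$ and of its feeders lie in~$D_p$, by Lemmas \ref{lem:filter}(ii), \ref{lem:filter}(iii), and~\ref{lem:regular}.
Since $p$ hears all vertices of~$D_p$, we get $K_p=D_p$.

Suppose that the claim holds in a round~$t$ that is not the last one.
All target hulls except those of the collectors have at most $d+2$ vertices.
By A1, the corresponding agents retain exactly these vertices.
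On each level~$j$, condition~$(*)$ provides a collector~$p$ and a set $S\in\sigma_{p,t}(P)$ that misses cap~$u(p)$.
By A3, this collector may retain $g_{j,u(p)}(S)$, and we let it do so.
The other collectors choose arbitrarily.
If $j<L$, we make $p$ the feeder of the keepers of level $j+1$ in round $t+1$.
By Lemma~\ref{lem:filter}(iii), its message lies in~$Q_{j+1}$.

Along all other edges of round $t+1$, the target hull of the sender is contained in that of the receiver.
Hence $K_q\subseteq D_q$ for every agent~$q$.
Conversely, an agent that is not a collector still holds the vertices of its target hull.
A collector receives each vertex~$v$ of $P_{j,u}$ from the supplier at~$v$, because $v$ is also a vertex of $\hull(Q_j\cup\{v\})\subseteq P_{j,u}$.
This completes the induction.

In the last round, each agent therefore applies its position rule to~$D_p$.
By A2 and Lemma~\ref{lem:regular}(iii), the new configuration is the image under~$A$ of a regular one, as required.

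Put $\theta=\mu/(d+1)$.
After $m$ macro-rounds, the root is at the origin and two scaffold agents are at heights $\pm(1-\eta)\theta^m$.
Thus $\varrho\geq\theta\geq1-2^{-B}$.
All initial heights lie in $[-1,1]$, so $\delta_d(t)\leq\varepsilon\,\delta_d(0)$ requires $(1-\eta)\theta^m\leq\varepsilon$, where $m=\lfloor t/(n-1)\rfloor$.
Since $\ln(1/\theta)\leq\eta/\mu$, we conclude that
\[
T(\varepsilon)\geq\frac{\mu}{\eta}\,\ln\frac{1-\eta}{\varepsilon}\geq2^B\ln\frac1\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:caps}, some member of $\sigma(P)$ misses some cap~$u$.
So $(*)$ holds with $I=\{u\}$ and $\nu=1$.
Since $J=O(d^2k^{2/(d-1)}\log k)$, the right side of~\eqref{eq:count} is $O(B\Gamma)$.
Take $B=\max\{r,\lceil n/(C\Gamma)\rceil\}$.
From $r=O(\log k)$ and $n\geq C\Gamma\log k$ we get $B\Gamma=O(n/C)$.
Hence $n$ agents suffice if $C$ is large enough, and Proposition~\ref{prop:pattern} applies.
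\end{proof}

\section{Pruning with Identifiers and Clocks}\label{sec:ids}

One might try to escape Theorem~\ref{thm:main} by letting different agents drop different vertices, or by changing the dropped vertices from round to round.
A logarithmic number of collectors per level defeats all such schedules.

\begin{thm}\label{thm:ids}
Let the rules in Algorithm~\ref{algo} depend on the identifier of the agent that applies them and on the round number, with each rule satisfying A1--A3.
Then Theorem~\ref{thm:main} holds with $\Gamma$ replaced by
\[
\Gamma'=d^2\,k^{2/(d-1)}\,(dk^2+\log n)\log k .
\]
In particular, $T(1/2)=2^{\Omega(n/\log n)}$ for fixed $d$ and~$k$.
\end{thm}
\begin{proof}
We verify $(*)$ for $I=U$ and $\nu=\lceil\log_2n\rceil$.
Fix a member $S_{p,t}$ of each $\sigma_{p,t}(P)$.
Give the $\nu$ agents independent, uniformly random indices $u(p)\in U$.
By Lemma~\ref{lem:caps}, for a given round~$t$, the probability that $S_{p,t}$ meets cap $u(p)$ for all of these agents is at most $2^{-\nu}\leq1/n$.
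A macro-round has $n-1$ rounds, so some assignment works in all of them.
The right side of~\eqref{eq:count} is now $O(B\Gamma')$, and we conclude as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Within the class of pruned algorithms, the difference in message size between Amortized ExtremePoint and Amortized Centroid is forced by affine invariance.
A constant number of points leads to exponential time in every dimension $d\geq2$.
Polynomial time needs $n^{(d-1)/(d+1)}$ points, up to logarithmic factors, in fixed dimension.

The exact threshold in fixed dimension remains open.
Its exponent lies between $1/3$ and $1/2$ in the plane, and between $(d-1)/(d+1)$ and~$1$ for $d\geq3$.
Our lower bound also relies on the rules seeing no geometric data other than the received hull.
It does not cover messages with additional data, or rules that use the agent's own position or distinguish the individual messages.
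Finally, we do not know whether a pruning rule that commutes with similarities can reach linear time with a capacity independent of~$n$.

\begin{thebibliography}{99}

\bibitem{AMS}
Z.~B. Aab, D.~Melnyk, and S.~Schmid.
New contraction bounds for multidimensional asymptotic consensus in dynamic networks.
arXiv:2610.11805, 2026.

\bibitem{ACHPWY}
P.~K. Agarwal, G.~Cormode, Z.~Huang, J.~M. Phillips, Z.~Wei, and K.~Yi.
Mergeable summaries.
In \emph{Proc.\ PODS}, 2012.

\bibitem{AHV}
P.~K. Agarwal, S.~Har-Peled, and K.~R. Varadarajan.
Approximating extent measures of points.
\emph{Journal of the ACM}, 51(4), 2004.

\bibitem{Chan}
T.~M. Chan.
Faster core-set constructions and data-stream algorithms in fixed dimensions.
\emph{Computational Geometry}, 35, 2006.

\bibitem{CBFN15}
B.~Charron-Bost, M.~F\"ugger, and T.~Nowak.
Approximate consensus in highly dynamic networks: The role of averaging algorithms.
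In \emph{Proc.\ ICALP}, 2015. arXiv:1408.0620.

\bibitem{CBFN16}
B.~Charron-Bost, M.~F\"ugger, and T.~Nowak.
Amortized averaging algorithms for approximate consensus.
arXiv:1512.04222, 2015.

\bibitem{CBFN}
B.~Charron-Bost, M.~F\"ugger, and T.~Nowak.
Multidimensional asymptotic consensus in dynamic networks.
arXiv:1611.02496, 2016.

\bibitem{FN}
M.~F\"ugger and T.~Nowak.
Fast multidimensional asymptotic and approximate consensus.
In \emph{Proc.\ DISC}, 2018. arXiv:1805.04923.

\bibitem{FNS}
M.~F\"ugger, T.~Nowak, and M.~Schwarz.
Tight bounds for asymptotic and approximate consensus.
\emph{Journal of the ACM}, 68(6), 2021. arXiv:1705.02898.

\bibitem{OT}
A.~Olshevsky and J.~N. Tsitsiklis.
Degree fluctuations and the convergence time of consensus algorithms.
arXiv:1104.0454, 2011.

\bibitem{YAPV}
H.~Yu, P.~K. Agarwal, R.~Poreddy, and K.~R. Varadarajan.
Practical methods for shape fitting and kinetic data structures using coresets.
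\emph{Algorithmica}, 52(3), 2008.

\end{thebibliography}

\end{document}
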